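# Emulating Batteries with Arbitrary Deferrable Loads

Claude

*Autonomous unpublished manuscript*

## Capacity up to a Universal Constant and Handover Policies

*Abstract*—We ask how large an ideal battery a collection of deferrable loads can emulate when the requested power is revealed in real time. Arrival times, deadlines, energy demands and power limits are arbitrary but known in advance, and the aggregator chooses its baseline. We show that three norm inequalities per load determine the largest realizable multiple of any given battery to within a factor of 12. The factor is $3+2\sqrt2$ when the charge and discharge rates are equal. The lower bound is attained by a linear policy that uses only the current request and state of charge, while the upper bound holds for all causal policies. For periodic collections, the policy can be computed by linear programming, whereas deciding realizability exactly is coNP-hard. Ignoring causality can overstate the capacity by an unbounded factor.

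## I. INTRODUCTION

An electric vehicle can store energy for the grid only while it is plugged in. An aggregator that wants to offer a permanent battery must therefore keep moving the stored energy from departing loads to new ones, while following a request that it cannot predict. How large a battery can it promise?

Madjidian, Roozbehani and Dahleh [1] posed this question for identical loads that arrive at a uniform, infinite rate. They bounded the realizable batteries from both sides and named heterogeneous loads as an open direction. Their analysis rests on the geometry of a single load type in steady state. In a general collection, some loads are short of energy and others of time, windows span many time scales, and there is no steady state.

Our contributions concern this general case, with known load data and a baseline chosen ahead of time. We introduce *handover policies*, in which each load holds a planned, time-varying share of the battery's charge. Our main result is that *if any causal policy realizes a battery, then a handover policy realizes one twelfth of it*. The constant does not depend on the number of loads, their parameters, the arrival pattern or the battery. It improves to $3+2\sqrt2<5.83$ for equal rates, and it tends to one when the battery is slow compared with the load windows. The last fact gives an exact formula for the largest realizable volume when window lengths are bounded. We also prove that the exact problem is coNP-hard.

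Earlier work covers special collections or gives sufficient conditions. Nayyar et al. [2] characterize the flexibility of deferrable loads that have no power limits. Hao et al. [3] divide a request in constant proportions among loads that are permanently available. Handover policies extend that idea to loads that come and go. For heterogeneous deferrable loads, Zhao et al. [4] and Al Taha et al. [5] use affine maps to inscribe a scaled and translated battery model in the set of feasible aggregate profiles. Those maps need not be causal, and Section VI shows that such containment does not guarantee any fixed fraction of the battery in real time.

Causal affine policies are optimized by Zhang et al. [6] and by Li et al. [7], who also solve some special cases exactly. Affine policies are known to be optimal for a class of one-dimensional robust control problems [8]. To our knowledge, no earlier method for general deferrable loads has been shown to come within a constant factor of the best causal policy.

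Our proofs borrow three ideas. Comparing two futures of a common past is the basis of [1, Lemma 3]. Bounding all policies by correlating their decisions with a random input is related to dual decision rules [9]. Convex minorants are a standard tool in isotonic regression [10].

*Notation*

We write $x^\pm=\max(\pm x,0)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over $\mathbb R$, and $\mathbf 1_I$ is the indicator of $I$. Relations between powers hold almost everywhere.

## II. COLLECTIONS OF DEFERRABLE LOADS

Load $j\in\{1,2,\dots\}$ has a window $I_j=(a_j,b_j)$ of finite length $T_j$, a finite power limit $\overline P_j$, and a demand $E_j\in(0,\overline P_jT_j)$. A *schedule* for it is a measurable function $p_j$ with

$$0\le p_j\le \overline P_j\mathbf 1_{I_j},\qquad \int_{\mathbb R}p_j=E_j. \tag{1}$$

We set $e_j(t)=\int_{-\infty}^tp_j$. The only assumption on the collection is that each bounded time interval meets finitely many windows.

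Every schedule leaves the same amount of the load's capacity unused, namely

$$F_j=\overline P_jT_j-E_j.$$

We call $F_j$ the *idle budget*. The feasible values of $e_j(t)$ form an interval of length

$$R_j(t)=\min\{E_j,\ F_j,\ \overline P_j\operatorname{dist}(t,\mathbb R\setminus I_j)\}. \tag{2}$$

## III. BATTERY EMULATION

Following [1], we describe a battery by a vector $\phi=(C,\overline W,\underline W)$ of positive numbers: its volume, charge rate and discharge rate. The set $\mathbb B(\phi)$ consists of the measurable requests $w$ that vanish before some time and satisfy

$$-\underline W\le w\le\overline W,\qquad |\chi(t)|\le \frac C2,\qquad\text{where }\chi(t)=\int_{-\infty}^tw.$$

The starting time of a request is arbitrary, so the battery must always be available.

A *policy* assigns schedules $p_j^w$ to each request $w$. It is *causal* if every $e_j^w(t)$ is a measurable function of the path of $\chi$ up to time $t$. A causal policy may be nonlinear, may remember the entire past, and may use the data of all loads.

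*Definition 1 (Realizable battery):* $\mathbb B(\phi)$ is *realizable* if there are a causal policy and a *baseline* $\beta$, independent of $w$, such that

$$\sum_jp_j^w=\beta+w\qquad\text{for all }w\in\mathbb B(\phi). \tag{3}$$

The *capacity* in the direction $\phi$ is

$$\alpha^*(\phi)=\sup\{\alpha>0:\ \mathbb B(\alpha\phi)\text{ is realizable}\},$$

with $\sup\emptyset=0$. ▽

*Remark 1 (Baseline):* The baseline is a design variable, like the translation in [4], [5]. In [1] it is fixed at the nominal value $\sum_j(E_j/T_j)\mathbf 1_{I_j}$. Our upper bounds hold for every prescribed baseline. Corollary 2 gives a lower bound for the nominal one. ▽

## IV. HANDOVER POLICIES

A *share* for load $j$ is a Lipschitz function $\theta_j\ge0$ that vanishes outside $I_j$. We let the load store $\theta_j\chi$ on top of a planned schedule.

*Definition 2 (Handover policy):* Let $\bar p_j$ be fixed schedules, and let $\theta_j$ be shares with $\sum_j\theta_j\equiv\alpha>0$. The associated *handover policy* answers the request $\alpha w$, where $w\in\mathbb B(\phi)$, with

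$$p_j=\bar p_j+\theta_jw+\dot\theta_j\chi. \tag{4}$$

▽

The term $\theta_jw$ tracks the request. The terms $\dot\theta_j\chi$ sum to zero and move stored energy between loads. Both activities use up power, demand and idle budget. We measure this by the *utilization* $U_j(\theta)$, defined as the smallest $u$ for which

$$(\overline W+\underline W)\|\theta\|_\infty+C\|\dot\theta\|_\infty\le u\overline P_j, \tag{5a}$$

$$\underline W\|\theta\|_1+\tfrac C2\|\dot\theta\|_1\le uE_j, \tag{5b}$$

$$\overline W\|\theta\|_1+\tfrac C2\|\dot\theta\|_1\le uF_j. \tag{5c}$$

Each $U_j$ is a norm. The *handover capacity* is the value of a convex covering problem over shares:

$$\alpha_H(\phi)=\sup\Big\{\inf_t\sum_j\theta_j(t):\ U_j(\theta_j)\le1\text{ for all }j\Big\}. \tag{6}$$

*Theorem 1:* There are shares with $U_j(\theta_j)\le1$ for all $j$ and $\sum_j\theta_j\equiv\alpha_H(\phi)$. If $\alpha_H(\phi)>0$, they define a handover policy that realizes $\mathbb B(\alpha_H(\phi)\phi)$. ▽

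The point of Theorem 1 is that a cover can be made exact at no cost. Dividing the shares by their sum would not achieve this, because slow loads would inherit the variation of fast ones.

## V. LIMITS ON REALIZABLE BATTERIES

Set

$$W=\max(\overline W,\underline W),\qquad \rho=\frac{W}{\min(\overline W,\underline W)},\qquad T_{\max}=\sup_jT_j\le\infty.$$

The following is our main result.

*Theorem 2:* For every collection as in Section II and every $\phi$,

$$\alpha_H(\phi)\le\alpha^*(\phi)\le K\alpha_H(\phi),$$

where

$$K=\min\Big\{12,\ \ (\sqrt2+\sqrt\rho)^2,\ \ 1+\frac{WT_{\max}}C\Big\}. \tag{7}$$

▽

Thus, up to a constant, the budgets in (5) are the only obstacles to emulating a battery.

The proof extracts shares from an unknown policy by testing it. For moderate $\rho$, we drive the policy with a random two-state request and take the correlation between each load's energy and the state of the request.

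For large $\rho$, the charging and discharging time scales separate, and the bound from this test grows with $\rho$. Suppose that charging is the fast direction. Loads with a small idle budget then pay for being *ready* to absorb a pulse, and loads with a small demand pay only when they *do* absorb one. We make both kinds pay by choosing at random between withholding the pulse and sending it when the policy relies most on the second kind.

Theorem 2 extends the volume bound of [1, Proposition 1] to general collections.

*Corollary 1:* If $T_{\max}<\infty$, the supremum of the volumes of realizable batteries equals $\inf_t\sum_jR_j(t)$. ▽

*Corollary 2:* Suppose that $0<\varepsilon\le E_j/(\overline P_jT_j)\le1-\varepsilon$ for all $j$ and that $\alpha^*(\phi)>0$. Then a handover policy with the nominal baseline realizes $\mathbb B(\alpha\phi)$ for $\alpha=\varepsilon\alpha^*(\phi)/K$. ▽

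We now turn to computation. A collection is *periodic* if it consists of the translates of $N$ loads by all integer multiples of a period $H$.

*Proposition 1:* Consider a periodic collection with $T_{\max}\le H$ and $\alpha_H(\phi)>0$. For each $\varepsilon>0$, a linear program with $O(N^2+NHW/(\varepsilon C))$ variables and constraints yields a handover policy with $\alpha\ge\alpha_H(\phi)/(1+\varepsilon)$. ▽

Unless P = NP, there is no efficient exact test.

*Theorem 3:* Deciding whether a periodic collection realizes a given battery is coNP-hard. This holds even if $\overline W=\underline W$ and all data are polynomially bounded integers. ▽

## VI. NUMERICAL EXAMPLE

Consider identical loads with demand $E$, window length $T$ and limit $\overline P=2E/T$. A batch of $n\ge2$ loads arrives at each multiple of $T$, and a single *bridging* load arrives halfway between batches. Let $\phi=(E,\ n\overline P/4,\ n\overline P/4)$.

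*Proposition 2:* For this collection,

$$\alpha_H(\phi)=\frac2{n+2},\qquad\alpha^*(\phi)=\frac2n.$$

Nevertheless, a noncausal affine policy satisfies (3) on all of $\mathbb B(\phi)$. ▽

Take vehicles with $E=60$ kWh, $T=10$ h and $\overline P=12$ kW, in batches of $n=20$.

| Method | Volume | Charge and discharge rate |
|---|---|---|
| Noncausal affine policy | 60 kWh | 60 kW |
| Best causal policy | 6 kWh | 6 kW |
| Handover policy from (6) | 5.45 kWh | 5.45 kW |

As $n$ grows, noncausal containment overstates the capacity without bound. The case $n=2$ shows that no constant below 2 is possible in Theorem 2.

## VII. SUMMARY

For arbitrary deferrable loads with known data and a freely chosen baseline, the covering problem (6) determines the causal battery capacity to within a factor of 12. Its solution gives a policy in which each load needs only its own plan and the broadcast values of $w$ and $\chi$.

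We have not found the best constant. It lies in $[2,12]$ in general and in $[2,3+2\sqrt2]$ for equal rates. We also leave open whether a universal constant holds for every prescribed baseline, or when loads are revealed only on arrival.

## APPENDIX

Two lemmas are used repeatedly.

*Lemma 1:* Suppose that a causal policy satisfies (3). For requests $w,w'$ with charges $\chi,\chi'$,

$$\sum_j\big(e_j^w(t)-e_j^{w'}(t)\big)=\chi(t)-\chi'(t),$$

and the $j$th term is at most $R_j(t)$ in absolute value.

*Proof:* Both requests vanish up to some $t_0\le t$, so the energies agree at $t_0$. Integrate (3) over $[t_0,t]$ and subtract. The bound on each term is (2). ∎

*Lemma 2:* For each $u$, the families of shares with $U_j(\theta_j)\le u$ for all $j$ form a convex set that is compact under uniform convergence of each $\theta_j$. On this set, $\sum_j\theta_j(t)$ is continuous for each $t$.

*Proof:* By (5a), the shares of load $j$ are uniformly bounded and uniformly Lipschitz, with support in a fixed bounded interval. The four norms in (5) are lower semicontinuous under uniform convergence. Apply the Arzelà–Ascoli theorem and a diagonal argument. The sum at $t$ involves only finitely many loads. ∎

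### A. Proof of Theorem 1

Let $\alpha=\alpha_H(\phi)$. We may assume $\alpha>0$. By Lemma 2, the families with $U_j(\theta_j)\le1$ and $\Theta:=\sum_j\theta_j\ge\alpha$ form a nonempty compact set. Choose one that minimizes

$$\sum_j2^{-j}\|\theta_j\|_1/E_j.$$

This functional is continuous because $\|\theta_j\|_1/E_j\le1/\underline W$. We claim that $\Theta\equiv\alpha$.

Suppose that $\Theta(t)>\alpha$. Choose a closed interval $Y$ centered at $t$, so short that $\sum_j\min_Y\theta_j\ge\alpha$. Replace any one $\theta_j$ on $Y$ by its greatest convex minorant on $Y$. The minorant has the same endpoint values and lies between $\min_Y\theta_j$ and $\theta_j$. It is obtained by replacing $\theta_j$ by chords on disjoint intervals, so none of the four norms in (5) increases. The new family is therefore feasible, and minimality forces $\theta_j$ to be convex on $Y$.

It follows that every $\theta_j$ is convex on each component of the open set $\{\Theta>\alpha\}$.

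A bounded component is impossible, since $\Theta$ would be convex on it and equal to $\alpha$ at both ends. An unbounded component contains a half-line, say $[t,\infty)$. There each $\theta_j$ is convex and eventually zero, hence nonincreasing. Only finitely many shares are positive at $t$, so $\Theta$ is eventually zero, a contradiction. This proves the claim.

On $I_j$, define

$$l_j=\underline W\theta_j+\tfrac C2|\dot\theta_j|,\qquad u_j=\overline P_j-\overline W\theta_j-\tfrac C2|\dot\theta_j|.$$

By (5a), $l_j\le u_j$. By (5b) and (5c), $\int_{I_j}l_j\le E_j\le\int_{I_j}u_j$. Hence some convex combination $\bar p_j$ of $l_j$ and $u_j$, extended by zero, has integral $E_j$.

With this choice, (4) lies in $[0,\overline P_j\mathbf 1_{I_j}]$ for all $w\in\mathbb B(\phi)$. Its integral is $E_j$, because $p_j-\bar p_j$ is the derivative of $\theta_j\chi$, which vanishes outside $I_j$. Finally, $\sum_jp_j=\sum_j\bar p_j+\alpha w$. ∎

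### B. Proof of Theorem 2

The lower bound is Theorem 1. Scaling $\phi$ scales every $U_j$ by the same factor and leaves $K$ unchanged. By Lemma 2, it therefore suffices to prove the following claim.

> If $\mathbb B(\phi)$ is realizable and $Q$ is a compact interval, there are shares $\psi_j$ with $U_j(\psi_j)\le K$ for all $j$ and $\sum_j\psi_j\ge1$ on $Q$.

The substitution $p_j\mapsto\overline P_j\mathbf 1_{I_j}-p_j$, $w\mapsto-w$ exchanges $E_j$ with $F_j$ and $\overline W$ with $\underline W$, and it preserves $U_j$. We may thus assume $\overline W=\rho\underline W$. Fix a causal policy that realizes $\mathbb B(\phi)$. We treat the three terms of (7) separately.

**1) The bound $1+WT_{\max}/C$.** For each $t$ there are requests with $\chi(t)=C/2$ and with $\chi(t)=-C/2$. Lemma 1 gives

$$\sum_jR_j(t)\ge C. \tag{8}$$

The trapezoid $R_j$ has height $\min(E_j,F_j)\le\overline P_jT_j/2$, slope at most $\overline P_j$ in magnitude, and base $T_j$. Substitution in (5) yields

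$$U_j(R_j)\le C+WT_j. \tag{9}$$

Take $\psi_j=R_j/C$.

**2) The bound $(\sqrt2+\sqrt\rho)^2$.** Let $g(t)\in\{-1,1\}$ change sign at the points of a Poisson process of rate $q$. Let $\xi(t)\in[-C/2,C/2]$ move with velocity $\underline Wg(t)$, resting at an endpoint while $g$ points outward.

The pair $(g,\xi)$ has a stationary law with a constant density $\nu$ on $(-C/2,C/2)$ for each sign, and with atoms of mass $\nu\underline W/q$ at $(1,C/2)$ and $(-1,-C/2)$. Indeed, sign changes balance in the interior, and each atom gains and loses mass at rate $\nu\underline W$. Normalization gives $2\nu(C+\underline W/q)=1$. For the stationary process,

$$\mathbb E\,g=0,\qquad M:=\mathbb E[g\xi]=\frac{C\underline W}{2(\underline W+qC)}.$$

Set $\psi_j=0$ if $I_j$ misses $Q$. Choose $t_0$ before $Q$ and before the arrivals of the finitely many remaining loads. Apply the random request whose charge is zero until $t_0-C/\underline W$, moves linearly to $\xi(t_0)$ at $t_0$, and then equals $\xi$.

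By causality, for $s\ge t_0$ the energy $e_j(s)$ is determined by the process up to time $s$. So is $p_j(s)$, taken as the upper left derivative of $e_j$. For the remaining loads, define

$$d_j(t)=\mathbb E[g(t)e_j(t)],\qquad f_j(t)=\mathbb E[g(t)p_j(t)].$$

Since $\mathbb E\,g=0$ and $e_j$ is deterministic outside $I_j$, the function $d_j$ vanishes there. Lemma 1 with $w'=0$ gives $\sum_jd_j=M$ on $Q$.

For $t\ge s$, the conditional mean of $g(t)$ given the process up to $s$ is $\exp(-2q(t-s))g(s)$. Consequently,

$$d_j(t)=\int_{-\infty}^t\exp(-2q(t-s))f_j(s)\,ds,\qquad \dot d_j=f_j-2qd_j. \tag{10}$$

On $I_j$ we also have $f_j=-\mathbb E[g(\overline P_j-p_j)]$, so

$$|f_j|\le\min\{\mathbb Ep_j,\ \overline P_j-\mathbb Ep_j\}.$$

Hence $\|f_j\|_\infty\le\overline P_j/2$ and $\|f_j\|_1\le\min(E_j,F_j)$. In either norm, (10) gives $\|d_j\|\le\|f_j\|/(2q)$ and $\|\dot d_j\|\le2\|f_j\|$.

The shares $\psi_j=d_j^+/M$ sum to at least one on $Q$. Taking positive parts increases none of the norms, so

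$$U_j(\psi_j)\le\frac1M\Big(\frac{\overline W}{2q}+C\Big)=\Big(\frac\rho z+2\Big)(1+z),\qquad z=\frac{qC}{\underline W}.$$

Choosing $z=\sqrt{\rho/2}$ gives $(\sqrt2+\sqrt\rho)^2$.

**3) The bound 12.** If $\rho<4$, the previous bound is less than 12. Assume $\rho\ge4$, and set

$$m=\lfloor\rho\rfloor,\qquad\delta=\frac C{2m\underline W},\qquad L=(m+1)\delta,\qquad\gamma=\frac{50}{49}.$$

*Test pulses.* Choose an offset uniformly from $\{0,\delta,\dots,m\delta\}$. Cover $Q$ by finitely many consecutive blocks $B=[u,u+L]$ whose endpoints equal the offset modulo $L$.

For $t\in B$, let $s(t)=\max(u,t-\delta)$. The *pulse for $t$* is the request on $B$ that equals $m\underline W$ on $[s(t),s(t)+\delta]$ and $-\underline W$ elsewhere. The pulse for $t=u+L$ is called *late*. If $\chi(u)=0$, every pulse keeps $|\chi|\le m\underline W\delta=C/2$ and ends with $\chi(u+L)=0$. Any concatenation of pulses, extended by zero, therefore lies in $\mathbb B(\phi)$.

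Given the pulses used before $B$, let $p_j^t$ and $p_j^{\rm late}$ be the policy's responses to the pulse for $t$ and to the late pulse. These agree up to $s(t)$, by causality. The difference in energy at time $t$ is thus

$$\Delta_j(t)=\int_{s(t)}^t(p_j^t-p_j^{\rm late}).$$

By Lemma 1,

$$\sum_j\Delta_j(t)=h(t):=(m+1)\underline W\min\{t-u,\ \delta,\ u+L-t\}. \tag{11}$$

Extend $h$ periodically. It is linear between multiples of $\delta$. At each such multiple, it is zero for one offset and equals $(m+1)\underline W\delta$ for the other $m$. Its mean over the offsets is therefore $C/2$ at every time.

On $B$, put $v_j=\overline P_j\mathbf 1_{I_j}-p_j^{\rm late}$, and let $v_j=0$ outside the blocks. Put $c_j=\min(E_j,\overline P_j\delta)$. From (1) and (2),

$$\Delta_j(t)^+\le\int_{s(t)}^tv_j,\qquad \Delta_j(t)^+\le\int_Bp_j^t, \tag{12}$$

$$\Delta_j(t)^+\le\min\{c_j,\ \overline P_j\operatorname{dist}(t,\mathbb R\setminus I_j)\}. \tag{13}$$

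*The random request.* Call load $j$ *light* if $E_j<F_j$, and *heavy* otherwise. Say that $j$ *spans* $B$ if $B\subset[a_j+\delta,b_j-\delta]$. Process the blocks in order. Given the pulses used before $B$, define

$$D(t)=\sum_{\text{light }j\text{ spanning }B}\Delta_j(t)^+,\qquad t\in B.$$

This function is bounded, so we can choose $t_B\in B$ with $\gamma D(t_B)\ge\sup_BD$. Using a fresh coin, apply the late pulse with probability $2/7$ and the pulse for $t_B$ with probability $5/7$. The whole experiment has finitely many outcomes.

On each block, $v_j$ and $\Delta_j$ are determined before that block's coin is tossed. Given the past, load $j$ leaves at least $\frac27\int_Bv_j$ of its capacity unused on $B$ in expectation. By (12), it also consumes at least $\frac57\Delta_j(t_B)^+$ on $B$ in expectation. Its total unused capacity is $F_j$ and its total consumption is $E_j$ in every outcome. Summing over blocks gives

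$$\mathbb E\|v_j\|_1\le\tfrac72F_j,\qquad\mathbb E\sum_B\Delta_j(t_B)^+\le\tfrac75E_j. \tag{14}$$

*Shares for heavy loads.* Let

$$G_j(t)=\min\Big\{\int_{t-\delta}^tv_j,\ \ \overline P_j(b_j-t)^+\Big\}.$$

This is a share, and $G_j\ge\Delta_j$ by (12) and (13). Its height is at most $\overline P_j\delta$, and its Lipschitz constant is at most $\overline P_j$. Since $\dot G_j\le v_j$ and $\int\dot G_j=0$,

$$\|G_j\|_1\le\delta\|v_j\|_1,\qquad\|\dot G_j\|_1\le2\|v_j\|_1. \tag{15}$$

*Shares for light loads.* For an interval $Y$ and $0\le c\le c_j$, define the unimodal share

$$\Gamma_{Y,c}(t)=\min\big\{(c-\overline P_j\operatorname{dist}(t,Y))^+,\ \ \overline P_j\operatorname{dist}(t,\mathbb R\setminus I_j)\big\}.$$

Its integral is at most $c(|Y|+c/\overline P_j)$, and its total variation is at most $2c$. Let $G_j$ be the pointwise maximum of:

- $\gamma\Gamma_{B,\Delta_j(t_B)^+}$, for each block $B$ spanned by $j$;
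- $\Gamma_{Y,c_j}$, for $Y=[a_j+c_j/\overline P_j,\ a_j+\delta+L]$;
- $\Gamma_{Y,c_j}$, for $Y=[b_j-\delta-L,\ b_j-c_j/\overline P_j]$.

The height of $G_j$ is at most $\gamma\overline P_j\delta$, and its Lipschitz constant is at most $\gamma\overline P_j$. Integral and total variation are subadditive under maxima of nonnegative functions. With $S_j=2c_j+\gamma\sum_B\Delta_j(t_B)^+$, we obtain

$$\|G_j\|_1\le(L+\delta)S_j,\qquad\|\dot G_j\|_1\le2S_j,\qquad\mathbb ES_j\le\tfrac{24}7E_j, \tag{16}$$

where the last inequality uses (14).

*The shares cover $Q$.* Let $t\in B$. The light loads that span $B$ have $G_j(t)\ge\gamma\Delta_j(t_B)^+$, so together they contribute at least $\gamma D(t_B)\ge D(t)$.

If a light load does not span $B$ and $t\in I_j$, then $t$ is within $L+\delta$ of $a_j$ or $b_j$. In that case (13) gives $G_j(t)\ge\Delta_j(t)$. The same inequality holds for heavy loads, and trivially when $t\notin I_j$. By (11), $\sum_jG_j\ge h$ on $Q$. Therefore the shares

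$$\psi_j=\frac2C\,\mathbb EG_j,$$

averaged over the offset and the coins, sum to at least one on $Q$.

*The utilizations are at most 12.* Since $4\le m\le\rho<m+1$,

$$\frac{2\overline W\delta}C\le\frac54,\qquad\frac{2(\overline W+\underline W)\delta}C\le\frac32,\qquad\frac{2\underline W(L+\delta)}C\le\frac32.$$

We bound each norm of $\mathbb EG_j$ by the expected norm of $G_j$.

- For every load, the left side of (5a) is at most $\gamma(\frac32+2)\overline P_j<4\overline P_j$.
- For a heavy load, (14) and (15) bound the left side of (5c) by $(\frac54+2)\frac72F_j<12F_j$. The left side of (5b) is no larger, and $F_j\le E_j$.
- For a light load, (16) bounds the left side of (5b) by $(\frac32+2)\frac{24}7E_j=12E_j$.
- For a light load, we also have $\|G_j\|_1\le\gamma\overline P_j\delta T_j\le2\gamma\delta F_j$. The left side of (5c) is thus at most $\frac52\gamma F_j+\frac{48}7E_j<10F_j$.

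Hence $U_j(\psi_j)\le12$ for all $j$. ∎

### C. Proof of Corollaries 1 and 2

Let $R_*=\inf_t\sum_jR_j(t)$. By (8), no realizable volume exceeds $R_*$. If $C<R_*$, choose the rates so small that $C+WT_{\max}\le R_*$. By (9), the shares $R_j/R_*$ give $\alpha_H(\phi)\ge1$. Theorem 1 then proves Corollary 1.

For Corollary 2, multiply the shares of Theorem 1 by $\varepsilon$. By (5a), the functions in Appendix A then satisfy

$$l_j\le\varepsilon\overline P_j\le E_j/T_j\le(1-\varepsilon)\overline P_j\le u_j.$$

We may therefore take $\bar p_j=(E_j/T_j)\mathbf 1_{I_j}$. Finally, $\varepsilon\alpha_H\ge\varepsilon\alpha^*/K$ by Theorem 2. ∎

### D. Proof of Proposition 1

Start from the shares of Theorem 1. Shifting time by $H$ and relabeling the loads preserves feasibility. By Lemma 2, the averages of the first $k$ shifts have a feasible limit point as $k\to\infty$. The shares are uniformly bounded, so this limit is shift invariant. It is described by $N$ shares.

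Take an $H$-periodic grid that contains all arrivals and deadlines and has mesh at most $\eta=\varepsilon C/W$. It needs $O(N+HW/(\varepsilon C))$ points per period. Interpolate each share linearly on this grid. This preserves the sum, and it does not increase $\|\theta_j\|_\infty$, $\|\dot\theta_j\|_\infty$ or $\|\dot\theta_j\|_1$.

On each cell, the mean of the interpolant exceeds the minimum of $\theta_j$ by at most half the variation of $\theta_j$ there. Thus $\|\theta_j\|_1$ grows by at most $\eta\|\dot\theta_j\|_1/2$, and the new utilization is at most $1+\varepsilon$. Divide all shares by $1+\varepsilon$.

For piecewise linear shares, (5) and $\sum_j\theta_j\equiv\alpha$ become linear constraints after introducing variables for maxima and absolute values. Maximizing $\alpha$ gives the stated program. ∎

### E. Proof of Theorem 3

Deciding whether the maximum cut $\kappa$ of an unweighted graph is at least a given positive integer $k$ is NP-complete [11]. Let the graph have $r\ge k$ edges and vertices $2,\dots,n+1$. Put $\Lambda=2r$, $\phi=(\Lambda,\Lambda,\Lambda)$ and $y=\chi/\Lambda$. Then $|y|\le\frac12$ and $|\dot y|\le1$.

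*The collection.* Divide time into frames of length $n+3$. Each edge $\{u,v\}$ with $u<v$ gets two *lanes*, which are partitions of time into windows. Within each frame, the breakpoints of these lanes are

$$\{0,u,v,n+3\}\qquad\text{and}\qquad\{0,1,u,v,n+2,n+3\}.$$

Each window carries a load with $\overline P_j=2$ and $E_j=T_j$.

For one edge and one frame, the sum of $|y(b_j)-y(a_j)|$ over these loads is at most $2|y(u)-y(v)|+4$. This is because the pairwise distances of three points in $[-\frac12,\frac12]$ sum to at most 2. Equality holds if $y(0)=y(n+3)=\frac12$ and $y(1)=y(n+2)=-\frac12$.

By convexity, the largest total over all lanes in one frame is $V=4r+2\kappa$, attained with $y=\pm\frac12$ at the integers. Any such values can be joined by a path with $|\dot y|=1$.

Let $H=\Lambda(n+3)$, $A=r(4r+2k-1)$ and $P=A+3\Lambda$. For each integer $i$, add two *helpers* with window $(iH,(i+1)H+1)$ and power limit $P$. The first has demand $A$, and the second has idle budget $A$.

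*If $\kappa\ge k$, the battery is not realizable.* Take a request $w$ that has $|\dot y|=1$ and attains $V$ in every frame of $[0,\ell H]$, where $\ell$ is a positive integer. Suppose that (3) holds, and let $\pi_j=p_j^w-p_j^{-w}$.

A lane load in this interval has $|\pi_j|\le2$ and $\int\pi_j=0$. Hence

$$\int\dot y\,\pi_j\le2\min_\pm\int_{I_j}|\dot y\pm1|=2T_j-2|y(b_j)-y(a_j)|.$$

Each helper has $\|\pi_j\|_1\le2A$. Multiply $\sum_j\pi_j=2w$ by $\dot y$ and integrate over $[0,\ell H]$ to get

$$2\Lambda\ell H\le2\Lambda\ell H-2\ell\Lambda V+4A(\ell+1).$$

Letting $\ell\to\infty$ gives $\Lambda V\le2A$, that is, $2\kappa\le2k-1$.

*If $\kappa<k$, the battery is realizable.* In this case $\Lambda V+\Lambda\le2A$. Let each lane load consume $1+\dot y$ until the first time that $|y(t)-y(a_j)|=b_j-t$. It then finishes at constant power 0 or 2. Its tracking error $1+\dot y-p_j$ has one sign and integral $y(b_j)-y(a_j)$.

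On the period $[iH,(i+1)H]$, let $z_i$ be the sum of these errors plus $\chi(iH)\mathbf 1_{[iH,iH+1]}$. Then

$$|z_i|\le3\Lambda,\qquad\int z_i=\chi((i+1)H),\qquad\int|z_i|\le\Lambda V+\Lambda/2.$$

It follows that $\int z_i^\pm\le(\Lambda V+\Lambda)/2\le A$.

During period $i$, its two helpers consume $z_i^+$ and $P-z_i^-$. During their last unit of time, they consume the constants $A-\int z_i^+$ and $P-A+\int z_i^-$. These schedules are feasible and causal. The two constants sum to $P-\chi((i+1)H)$, which cancels the extra term in $z_{i+1}$. Thus (3) holds.

The battery is realizable exactly when $\kappa<k$. ∎

### F. Proof of Proposition 2

Here $C=\overline PT/2$ and $W=n\overline P/4$. At time $iT$, only one bridging load is inside its window.

If the shares sum to at least $\alpha$, that load's share has height at least $\alpha$ and Lipschitz constant at least $2\alpha/T$. By (5a), $\alpha\le2/(n+2)$. Conversely, give a symmetric triangular share of height $2/(n+2)$ to every bridging load and to one load in each batch. These shares have constant sum and satisfy (5a) with $u=1$. The left sides of (5b) and (5c) equal $E(n+4)/(2n+4)\le E$, and each idle budget equals $E$. This gives $\alpha_H$.

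Next, consider the two requests that vanish until $iT-T/n$ and then equal $\pm\alpha W$ for a time $T/n$. Their charges at $iT$ differ by $\alpha C$. By causality and Lemma 1, $\alpha C\le\overline PT/n$. Hence $\alpha^*\le2/n$.

For $\alpha=2/n$, the battery's rate is $\overline P/2$. Let $x$ be the bridging load's energy in excess of its nominal trajectory, so its power constraint reads $|\dot x|\le\overline P/2$. On arrival, move $x$ toward $\chi$ at full speed. The two meet within a time $\alpha C/\overline P=T/n\le T/2$. Keep $x=\chi$ until $iT$, and then return $x$ linearly to zero at the deadline.

The batch stores $\chi-x$ in equal parts. This quantity vanishes at multiples of $T$ and changes at a rate of at most $\overline P\le n\overline P/2$. The policy is therefore feasible, and $\alpha^*=2/n$.

Finally, let $\alpha=1$ and suppose that the request is known in advance. Let $x$ be the symmetric triangle with peak $\chi(iT)$. Then $|\dot x|\le C/T=\overline P/2$. The batch again stores $\chi-x$, whose rate is at most $n\overline P/4+\overline P/2\le n\overline P/2$. This policy is feasible and affine in $w$. ∎
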